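\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Faster-than-enumeration randomized algorithms for linear complementarity problems, and for root-finding and optimization in abs-normal form}
\author{Claude}
\date{Autonomous unpublished manuscript}
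\maketitle

\begin{abstract}
A piecewise-affine function built from $s$ absolute-value operations can be stored in abs-normal form. Zhang and Khan showed that its roots and its global minimizers solve linear complementarity models with $s$ complementary pairs. Such models can be solved by trying all $2^s$ choices of a vanishing variable in each pair, and to our knowledge no general method was known to improve on this by more than a polynomial factor. We present a randomized algorithm that solves these models exactly in time $2^{s-s^{1/8}}\poly(\ell)$, for rational data of bit length $\ell$, with error probability at most $2^{-\ell}$. It needs no matrix class or nondegeneracy assumption, and allows any number of equations and free variables. In particular, it applies to every rational linear complementarity problem of order $s$. We also give a randomized P-matrix test that takes time $2^{s-\Omega(s^{1/3})}\poly(\ell)$. The proofs combine a method for tabulating the signs of many polynomials with a bound on the number of complementary faces of a polyhedron. The savings are superpolynomial but subexponential, require superpolynomial memory, and are asymptotic only.
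\end{abstract}

\section{Introduction}

Piecewise linearization~\cite{Griewank} is a variant of algorithmic differentiation that replaces a nonsmooth function by a local piecewise-affine model. The model is delivered in \emph{abs-normal form}~\cite{GBRS}, a format that also covers ReLU networks. To use the model in a Newton-type or descent method, one must find its roots or minimize it.

Griewank et al.~\cite{GBRS} reduced the root-finding task to a linear complementarity problem (LCP) under nonsingularity assumptions. Zhang and Khan~\cite{ZK} then gave formulations that need no such assumptions. If the form has $s$ absolute values, then its roots are described by a mixed linear complementarity problem (MLCP), and its global minimizers by a linear program with complementarity constraints (LPCC). A second MLCP decides whether a minimizer exists. Each of these problems has exactly $s$ complementary pairs, and Zhang and Khan point out that progress on solving them would carry over to piecewise-affine functions.

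In the worst case, however, the benchmark for these problems is still enumeration: choose a variable to vanish in each pair, and solve the resulting $2^s$ linear programs. The LCP is NP-complete~\cite{Chung}, and the better guarantees that we know of require extra structure. Interior-point methods handle sufficient matrices in a time that depends on their handicap~\cite{MVV}. An LCP with a P-matrix can be solved in time $1.61^s\poly(\ell)$~\cite{SzaboWelzl}, although the standard test for the P-property takes order $2^s$ operations~\cite{TsatsomerosLi}. For networks with few inputs and few layers, one can list the linear regions instead~\cite{FGHS}.

We show that enumeration can be beaten by a superpolynomial factor with no extra structure. Consider a rational problem of bit length $\ell$ with a linear objective, any number of linear equations and free variables, and $s$ complementary pairs as its only inequality constraints. We give a randomized algorithm that solves it exactly, with error probability at most $2^{-\ell}$, in time
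\begin{equation}\label{eq:time}
  2^{\,s-s^{1/8}}\poly(\ell).
\end{equation}
This covers all three tasks of~\cite{ZK}, every LCP of order $s$, and copositivity testing in order $s$. The P-matrix condition, which in~\cite{ZK} guarantees a unique root, can be tested in time $2^{s-\Omega(s^{1/3})}\poly(\ell)$ with the same error probability.

The algorithm enumerates the choices in all but $h\approx s^{0.13}$ pairs, and settles the remaining $2^h$ choices together by consulting tables. There are two obstacles. First, feasibility depends on the signs of determinants whose entries are too long to serve as table addresses. We show that these signs can nevertheless be tabulated, one binary scale at a time (Lemma~\ref{lem:table}). Second, each enumerated pair leaves an inequality behind, and a table of affordable size can account for only a small fraction of these inequalities. We show that the inequalities rarely interact (Lemmas~\ref{lem:faces} and~\ref{lem:sparse}), so that a short inclusion--exclusion computation accounts for all of them.

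Several ideas come from earlier work on discrete problems. Williams~\cite{Williams} beats enumeration for 0--1 linear programming, where each constraint is a sum of contributions from the separate choices. That is not so for an LCP, since each choice changes a matrix that must be inverted. The closest work in design is that of Bajpai et al.~\cite{BKKLS}, who fix most variables and tabulate the rest for polynomial threshold functions of constant degree. Chen et al.~\cite{CSS} exploit the fact that linear threshold functions become nearly constant on random subcubes. Tabulating polynomial values modulo small primes is due to Kedlaya and Umans~\cite{KU}, and Bj\"orklund~\cite{Bjorklund} used such tables for permanents. Indexing tables by random projections is standard in nearest-neighbor search~\cite{KOR}. Lemma~\ref{lem:table} is an analog, for polynomials and integer queries, of Meiser's point location among hyperplanes~\cite{Meiser}; Grigoriev~\cite{Grigoriev} bounded the number of branchings for polynomials, but not the running time. Lemma~\ref{lem:faces} adapts the counting argument behind McMullen's upper bound theorem~\cite{McMullen}. We do not use the recently announced subexponential algorithms for $k$-SAT (see~\cite{SH}), and know of no way to derive~\eqref{eq:time} from them.

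Section~\ref{sec:prelim} recalls the complementarity formulations and the established tools that we need. Section~\ref{sec:root} develops the root-finding algorithm, and Section~\ref{sec:optim} extends it to global optimization. Section~\ref{sec:conclusion} discusses limitations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[s]:=\{1,\dots,s\}$. Absolute values and inequalities act on vectors componentwise, and $\mb0\le\mb u\perp\mb w\ge\mb0$ means that $\mb u$ and $\mb w$ are nonnegative with $\mb u\tp\mb w=0$. A \emph{P-matrix} is a square matrix whose principal minors are all positive.

All input data are rational, and $\ell$ denotes their total bit length. The symbol $\poly(\ell)$ stands for a polynomial that does not depend on the instance. Running times refer to a random-access machine with logarithmic cost. An event occurs \emph{with high probability} if its probability is at least $1-2^{-\ell}$. Probabilities refer to the algorithm's own random choices, and the input is arbitrary.

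\subsection{Abs-normal forms and complementarity}

\begin{definition}[from~\cite{GBRS}]
An \emph{abs-normal form} of a piecewise-affine function $\mb f:\R^n\to\R^m$, with $s$ \emph{switching variables} $\mb z\in\R^s$, is a representation
\begin{equation}\label{eq:ANF}
 \mb z=\mb c+\mb Z\mb x+\mb L|\mb z|,\qquad \mb f(\mb x)=\mb b+\mb J\mb x+\mb Y|\mb z|,
\end{equation}
in which $\mb L\in\R^{s\times s}$ is strictly lower triangular.
\end{definition}

\begin{proposition}[from~\cite{ZK}]\label{prop:ZK}
Given~\eqref{eq:ANF}, define
\begin{align*}
 \tilde{\mb c}&:=(\mb I-\mb L)^{-1}\mb c, & \tilde{\mb Z}&:=(\mb I-\mb L)^{-1}\mb Z, & \tilde{\mb L}&:=(\mb I-\mb L)^{-1}(\mb I+\mb L),\\
 \tilde{\mb b}&:=\mb b+\mb Y\tilde{\mb c}, & \tilde{\mb J}&:=\mb J+\mb Y\tilde{\mb Z}, & \tilde{\mb Y}&:=\mb Y(\mb I+\tilde{\mb L}).
\end{align*}
For each $\mb x\in\R^n$, exactly one pair $(\mb u,\mb w)$ satisfies
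\begin{equation}\label{eq:ZK}
 \mb u=\tilde{\mb c}+\tilde{\mb Z}\mb x+\tilde{\mb L}\mb w,\qquad \mb0\le\mb u\perp\mb w\ge\mb0,
\end{equation}
and this pair gives $\mb f(\mb x)=\tilde{\mb b}+\tilde{\mb J}\mb x+\tilde{\mb Y}\mb w$.
\end{proposition}

Root-finding and minimization are therefore both instances of the following problem.

\begin{assumption}\label{ass:LPCC}
Consider the following problem with rational data, in variables $\mb x\in\R^n$ and $\mb p=(\mb u,\mb w)\in\R^s\times\R^s$:
\begin{equation}\label{eq:LPCC}
 \begin{array}{cl}
 \displaystyle\min_{\mb x,\mb p} & \mb a\tp\mb x+\mb g\tp\mb p\\[1mm]
 \text{s.t.} & \mb E\mb x+\mb A\mb p=\mb q,\qquad \mb0\le\mb u\perp\mb w\ge\mb0 .
 \end{array}
\end{equation}
The number of equations and the dimension $n\ge0$ are arbitrary.
\end{assumption}

A \emph{pattern} $\sigma\in\{0,1\}^s$ \emph{selects} one coordinate from each pair $(u_i,w_i)$. A point \emph{obeys} $\sigma$ if all selected coordinates vanish there. Restricting~\eqref{eq:LPCC} to the points that obey a given pattern yields a linear program.

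\begin{example}
Let $z_1:=x$, let $z_{i+1}:=|z_i|-2^{s-i}$ for $i<s$, and let $f(x):=|z_s|-1$. Solving backward from $z_s=\pm1$ shows that the roots of $f$ are the $2^s$ odd integers between $-2^s$ and $2^s$, with one root for each pattern. So even when $n=m=1$, all $2^s$ linear programs may be feasible.
\end{example}

\subsection{Established tools}

A family of sets \emph{shatters} a set $S$ if every subset of $S$ is the intersection of $S$ with a member of the family.

\begin{proposition}\label{prop:tools}
The following statements hold.
\begin{enumerate}
\item[(a)] {\rm(Warren; see~\cite{Alon})} Any $M\ge k$ real polynomials of degree at most $\Delta$, where $\Delta\ge1$, realize at most $(22\Delta M)^k$ sign vectors in $\{-1,0,1\}^M$ on $\R^k$.
\item[(b)] {\rm(Pajor~\cite{Pajor})} A finite family of sets shatters at least as many sets as it has members.
\item[(c)] {\rm(Schwartz~\cite{Schwartz})} A nonzero polynomial of degree $\Delta$ vanishes at a uniformly random point of $[M]^k$ with probability at most $\Delta/M$.
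\end{enumerate}
\end{proposition}

We also use standard facts about linear programs~\cite{Schrijver}. They can be solved in polynomial time, and their vertices and finite optimal values have polynomial bit length.

\section{A new root-finding algorithm}\label{sec:root}

This section shows how to find a feasible point of~\eqref{eq:LPCC} within the time~\eqref{eq:time}. We first establish two independent lemmas, then treat systems in general position, and finally remove that restriction.

\subsection{Tabulating signs of polynomials}

The point of the next lemma is that the cost per query depends on the number $N$ of polynomials only through $\log N$.

\begin{lemma}\label{lem:table}
Let $N\ge100$ and $k,\Lambda\in[N]$ be integers. Consider polynomials $P_1,\dots,P_N\in\ZZ[y_1,\dots,y_k]$ of degree at most $N$, and a function $\Gamma:\{-1,0,1\}^N\to\{0,\dots,N\}$. Suppose that $\Gamma$ can be evaluated in time $N^{O(1)}$, and that so can each $P_i$ at integer points with $O(N)$-bit entries. Call $\mb y\in\ZZ^k$ a \emph{query} if its entries and all values $P_i(\mb y)$ have absolute value at most $2^\Lambda$.

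There is a randomized algorithm that answers any sequence of $K$ queries, one at a time, using memory $N^{O(k)}$ and total time
\[
 N^{O(k)}+K\,(k\Lambda\log N)^{O(1)}.
\]
With probability at least $1-1/N$, the answer to every query $\mb y$ is $\Gamma(\sign P_1(\mb y),\dots,\sign P_N(\mb y))$.
\end{lemma}

\begin{proof}
\emph{States.} We use levels $j=\Lambda,\Lambda-1,\dots,-1$. The only \emph{state} at level $\Lambda$ is the zero vector in $\{-1,0,1\}^N$. For $j<\Lambda$, the states at level $j$ are the vectors $\omega^j(\mb y)$ with $\mb y\in\R^k$, where
\[
 \omega^j_i(\mb y):=\begin{cases}\sign P_i(\mb y)&\text{if }|P_i(\mb y)|>3\cdot2^{j-2},\\0&\text{otherwise.}\end{cases}
\]
Applying Proposition~\ref{prop:tools}(a) to the polynomials $P_i\pm3\cdot2^{j-2}$ shows that each level has at most $N^{3k}$ states. A state $\omega$ at level $j$ is \emph{accurate} for $\mb y$ if, for each $i$,
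\[
 \omega_i=0\ \Longrightarrow\ |P_i(\mb y)|\le2^j,\qquad\qquad
 \omega_i\ne0\ \Longrightarrow\ \omega_iP_i(\mb y)>2^{j-1}.
\]
The state at level $\Lambda$ is accurate for every query. Since the values $P_i(\mb y)$ are integers, an accurate state at level $-1$ is the required sign vector. The algorithm will pass from an accurate state at level $j$ to one at level $j-1$.

Each state is stored when it first arises, together with its value of $\Gamma$. From then on it is referred to by a serial number of $O(k\log N)$ bits, which also identifies its level.

\emph{Keys.} At the outset, choose independent uniformly random integers $\alpha_{li}\in[N]$ for $l\in[20k]$ and $i\in[N]$. For a state $\omega$ at level $j\ge0$, put $\eta:=2^jN^{-4}$ and
\[
 S_l(\mb y):=\sum_{i:\,\omega_i=0}\alpha_{li}P_i(\mb y),\qquad
 \kappa_l(\mb y):=\left\lfloor\frac{S_l(\mb y)}{N^2\eta}\right\rfloor .
\]
If $\omega$ is accurate for $\mb y$, then $|\kappa_l(\mb y)|\le N^4$. We claim that, with probability at least $1-1/N$, the following holds for all such states $\omega$ and all points $\mb y,\mb y'$ for which $\omega$ is accurate:
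\begin{equation}\label{eq:key}
 \kappa(\mb y)=\kappa(\mb y')\quad\Longrightarrow\quad |P_i(\mb y)-P_i(\mb y')|\le2^{j-3}\ \text{ whenever }\omega_i=0.
\end{equation}

Define the \emph{profile} of $\mb y$ to be the vector of integers $\pi_i:=\lfloor P_i(\mb y)/\eta\rfloor$, over those $i$ with $\omega_i=0$. It is determined by the signs of the at most $3N^5$ polynomials $P_i-a\eta$ with integers $|a|\le N^4$. So each state has at most $N^{7k}$ profiles, and there are at most $N^{19k}$ choices of a level, a state and two profiles $\pi,\pi'$.

Suppose that $\mb y$ and $\mb y'$ have profiles $\pi$ and $\pi'$, and that $\kappa_l(\mb y)=\kappa_l(\mb y')$. Since $\sum_i\alpha_{li}\le N^2$, it follows that
\begin{equation}\label{eq:collision}
 \Bigl|\sum_{i:\,\omega_i=0}\alpha_{li}(\pi_i-\pi_i')\Bigr|<2N^2 .
\end{equation}
If $|\pi_i-\pi'_i|\ge4N^2$ for some $i$, then, with the other coefficients fixed, at most one value of $\alpha_{li}$ satisfies~\eqref{eq:collision}. Such a pair of profiles therefore satisfies~\eqref{eq:collision} for all $l$ with probability at most $N^{-20k}$. By a union bound, no such pair does so, except with probability $N^{-k}$. Equal keys then force $|P_i(\mb y)-P_i(\mb y')|\le4N^2\eta\le2^{j-3}$, which proves the claim.

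\emph{The first table.} The integers $S_l(\mb y)$ have absolute value at most $N^22^\Lambda$. They are recovered by Chinese remaindering from their residues modulo the first $\Lambda+2\lceil\log_2N\rceil+2$ primes, each of which is at most $N^2$. The residues modulo a prime $p$ depend only on $(\omega,p,\mb y\bmod p)$. We keep them in a table indexed by this triple, and compute an entry directly when it is first requested. This yields $\kappa(\mb y)$. If some $|\kappa_l(\mb y)|$ exceeds $N^4$, the algorithm gives up.

\emph{The second table.} This table is indexed by $(\omega,\kappa)$. When an entry is first requested, by a query $\mb y'$, we compute $\omega':=\omega^{j-1}(\mb y')$ directly and store its serial number. Every query $\mb y$ that reaches this entry moves to the state $\omega'$.

Assume~\eqref{eq:key}, and assume inductively that $\omega$ is accurate for both $\mb y$ and $\mb y'$. There are three cases for each $i$.
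\begin{itemize}
\item If $\omega_i\ne0$, then $\omega_iP_i$ exceeds $2^{j-1}$ at both points. So $\omega'_i=\omega_i$, and $\omega_i'P_i(\mb y)>2^{j-2}$.
\item If $\omega_i=\omega'_i=0$, then $|P_i(\mb y)|\le3\cdot2^{j-3}+2^{j-3}=2^{j-1}$.
\item If $\omega_i=0\ne\omega'_i$, then $\omega'_iP_i(\mb y)>3\cdot2^{j-3}-2^{j-3}=2^{j-2}$.
\end{itemize}
Thus $\omega'$ is accurate for $\mb y$ at level $j-1$, and all answers are correct.

\emph{Cost.} The two tables have $N^{O(k)}$ entries. Each entry is computed at most once, in time $N^{O(1)}$; this includes looking up $\omega'$ in a search tree of stored states. Apart from this work, a query passes through $\Lambda+1$ levels at a cost of $(k\Lambda\log N)^{O(1)}$ each.
\end{proof}

\subsection{Complementary faces of polyhedra}

Arrange the coordinates of $\R^{2t}$ in $t$ pairs. A set $G$ of coordinates is a \emph{partial transversal} if it contains at most one coordinate from each pair. The next lemma bounds how many large partial transversals can vanish on a polyhedron of dimension below $t$.

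\begin{lemma}\label{lem:faces}
Let $t\ge3$, $1\le d\le h$ and $0\le r\le t$ be integers, and suppose that
\begin{equation}\label{eq:gamma}
 \gamma:=\frac{4h}{d}\sqrt{\frac{h\ln t}{t}}\le1 .
\end{equation}
Let $\mathcal A\subset\R^{2t}$ be an affine subspace of dimension $t-r$, in which no point has more than $t-r$ zero coordinates. Let $G$ be a uniformly random partial transversal of size $t-h$. Then
\[
 \Pr\bigl[\text{some }\mb p\in\mathcal A\text{ satisfies }\mb p\ge\mb0\text{ and }\mb p_G=\mb0\bigr]\le4t\,e^{2d}\gamma^{r}.
\]
\end{lemma}

\begin{proof}
Let $Q:=\{\mb p\in\mathcal A:\mb p\ge\mb0\}$, and let $Q_G:=\{\mb p\in Q:\mb p_G=\mb0\}$ for any set $G$ of coordinates. At a vertex $\mb v$ of $Q$, the set $D(\mb v)$ of zero coordinates has exactly $t-r$ elements, and these form a coordinate system on $\mathcal A$. So every linear function $\phi$ has an expansion
\[
 \phi(\mb p)=\phi(\mb v)+\sum_{j\in D(\mb v)}\lambda_j(\mb v)\,p_j\qquad(\mb p\in\mathcal A).
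\]
Fix a $\phi$ with positive coefficients for which all the numbers $\lambda_j(\mb v)$ are nonzero; this excludes only finitely many hyperplanes of coefficient vectors. Split $D(\mb v)$ into $D^-(\mb v)$ and $D^+(\mb v)$ according to the sign of $\lambda_j(\mb v)$, and define
\[
 \mathcal E^{\pm}(\mb v):=\{G: D^{\pm}(\mb v)\subset G\subset D(\mb v)\}.
\]
If $G\in\mathcal E^-(\mb v)$, then $\mb v$ is the unique minimizer of $\phi$ on $Q_G$. So the families $\mathcal E^-(\mb v)$ are pairwise disjoint. The same argument with maximizers shows that the families $\mathcal E^+(\mb v)$ are pairwise disjoint.

Conversely, if $Q_G\ne\emptyset$, then $\phi$ attains its minimum on $Q_G$ at a vertex $\mb v$ of $Q$. In this case $G\in\mathcal E^-(\mb v)$, since otherwise a small increase of a coordinate in $D^-(\mb v)\setminus G$ would decrease $\phi$ within $Q_G$.

Classify the pairs at a vertex $\mb v$ as follows. Let $n_0$ pairs have no zero coordinate, and let $n_2$ pairs have two. Among the pairs with exactly one zero coordinate, let $n_-$ have it in $D^-(\mb v)$, and let $n_+$ have it in $D^+(\mb v)$. Counting zeros gives
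\begin{equation}\label{eq:n0}
 n_0=n_2+r .
\end{equation}

For $\delta\in(0,1)$, let $\mu_\delta$ be the law of a random set $G$ to which each pair independently contributes nothing with probability $\delta$, and otherwise contributes one of its two coordinates uniformly. If $D^-(\mb v)$ contains a whole pair, then $\mu_\delta(\mathcal E^-(\mb v))=0$. Otherwise, with $a:=|D^-(\mb v)|$, we have $n_-\le a\le n_-+n_2$ and
\begin{equation}\label{eq:mu}
 \mu_\delta(\mathcal E^-(\mb v))=\delta^{n_0}\Bigl(\frac{1-\delta}2\Bigr)^{a}\Bigl(\frac{1+\delta}2\Bigr)^{n_+}.
\end{equation}
Define
\[
 \beta:=4\sqrt{th\ln t},\qquad \delta_0:=\frac ht,\qquad \delta_1:=\frac d\beta,\qquad \delta_2:=\frac\beta{4t}.
\]
The hypotheses give $2h\le\beta\le t$, $\delta_0/\delta_1=\gamma$, and $\delta_0\le\delta_1\le\delta_2\le\frac14$.

The distribution in the lemma is $\mu_{\delta_0}$ conditioned on $|G|=t-h$. That is the most likely size of $G$, so it has probability at least $1/(t+1)$. Moreover, a partial transversal of this size can lie in $\mathcal E^-(\mb v)$ only if $n_0\le h$. The probability in the lemma is therefore at most
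\begin{equation}\label{eq:sum}
 (t+1)\sum_{\mb v}\mu_{\delta_0}(\mathcal E^-(\mb v)),
\end{equation}
where the sum runs over the vertices for which $n_0\le h$ and~\eqref{eq:mu} applies. By~\eqref{eq:n0}, these vertices have $n_2\le h$ and $n_0\ge r$. We divide them into two classes.

First, suppose that $a-n_+\le\beta$. Since $a+n_+\le t$, equation~\eqref{eq:mu} gives
\begin{align*}
 \frac{\mu_{\delta_0}(\mathcal E^-(\mb v))}{\mu_{\delta_1}(\mathcal E^-(\mb v))}
 &=\gamma^{n_0}\exp\int_{\delta_0}^{\delta_1}\frac{(a-n_+)+\delta(a+n_+)}{1-\delta^2}\,\mathrm d\delta\\
 &\le\gamma^r\exp\Bigl(\tfrac43\bigl(\delta_1\beta+\tfrac12\delta_1^2t\bigr)\Bigr)\le\gamma^re^{2d},
\end{align*}
where we used $\delta_1\beta=d$ and $\delta_1^2t\le d$. The families $\mathcal E^-(\mb v)$ are disjoint, so this class contributes at most $\gamma^re^{2d}$ to the sum.

Next, suppose that $a-n_+>\beta$, so that $n_--n_+\ge\beta-h\ge\beta/2$. Because $a\ge n_-\ge n_+$, equation~\eqref{eq:mu} gives
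\[
 \mu_{\delta_0}(\mathcal E^-(\mb v))\le\delta_0^{n_0}\,2^{-n_--n_+}.
\]
Let $\nu$ be the law of a random set to which each pair independently contributes both coordinates with probability $1/t$, and otherwise behaves as under $\mu_{\delta_2}$. Using $(1-1/t)^t\ge\frac14$, and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain
\begin{align*}
 \nu(\mathcal E^+(\mb v))&\ge\tfrac14\,t^{-n_2}\,\delta_2^{n_0}\Bigl(\frac{1-\delta_2}2\Bigr)^{n_+}\Bigl(\frac{1+\delta_2}2\Bigr)^{n_-}\\
 &\ge\tfrac14\,t^{-h}\,\delta_2^{n_0}\,2^{-n_--n_+}\exp\bigl(\tfrac12\delta_2\beta-\delta_2^2t\bigr)
 =\tfrac14\,\delta_2^{n_0}\,2^{-n_--n_+}.
\end{align*}
The last step holds because $\frac12\delta_2\beta-\delta_2^2t=\beta^2/(16t)=h\ln t$. Hence $\mu_{\delta_0}(\mathcal E^-(\mb v))\le4\gamma^r\nu(\mathcal E^+(\mb v))$. The families $\mathcal E^+(\mb v)$ are disjoint, so this class contributes at most $4\gamma^r$.

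Thus~\eqref{eq:sum} is at most $(t+1)(e^{2d}+4)\gamma^r\le4te^{2d}\gamma^r$.
\end{proof}

For instance, if $\mathcal A$ lies in the subspace $\mb u+\mb w=(1,\dots,1)$, then the lemma bounds the fraction of $h$-dimensional faces of the unit cube that meet a flat of codimension $r$. The case $h=r=1$ is O'Neil's problem on hyperplane cuts of the cube~\cite{ONeil}, where the largest fraction has order $t^{-1/2}$. Our bound is informative only for larger $r$, but it does not need the polyhedron to be a section of a cube.

\subsection{Systems in general position}

The four unpaired coordinates in the following definition will later serve as slack variables.

\begin{definition}\label{def:generic}
A \emph{generic system} is a rational system $\mb M\mb p=\mb r$ of $s+4$ equations in $2s+4$ variables, in which every maximal minor of $[\mb M\ \ \mb r]$ is nonzero. Its coordinates consist of $s$ pairs, indexed by $[s]$, and four unpaired coordinates, indexed by $s+1,\dots,s+4$.
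\end{definition}

The solution set $\mathcal X$ of a generic system is an affine space of dimension $s$. Any $s$ coordinates form a coordinate system on $\mathcal X$, and no point of $\mathcal X$ has more than $s$ zero coordinates. So exactly one point $\mb p(\sigma)\in\mathcal X$ obeys each pattern $\sigma$.

For $i\le s$, \emph{test $i$} is the coordinate of pair $i$ that $\sigma$ does not select. For $i>s$, test $i$ is the unpaired coordinate with index $i$. All tests are nonzero at $\mb p(\sigma)$. Let
\[
 V(\sigma):=\{i\in[s+4]:\text{test $i$ is negative at }\mb p(\sigma)\},
\]
and call $\sigma$ \emph{feasible} if $V(\sigma)=\emptyset$.

In the rest of this subsection, $s$ exceeds a sufficiently large absolute constant, and
\[
 t:=\lceil s^{0.73}\rceil,\qquad h:=\lceil s^{0.13}\rceil,\qquad d:=\lceil s^{0.128}\rceil .
\]
The number $\gamma$ in~\eqref{eq:gamma} is then $\Theta(s^{-0.298}\sqrt{\ln s})$.

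Choose a uniformly random set $T\subset[s]$ of size $t$, and a uniformly random set $H\subset T$ of size $h$. Put $U_0:=[s+4]\setminus T$, so that $|U_0|\le s$. Each $\rho\in\{0,1\}^{[s]\setminus H}$ defines a \emph{subcube}, consisting of the $2^h$ patterns that extend $\rho$. A test with index outside $H$ is the same coordinate for all patterns of a subcube.

Call a pattern $\sigma$ a \emph{survivor} if $V(\sigma)\cap T=\emptyset$. For disjoint sets $S,U\subset U_0$, define
\[
 C_\rho(S,U):=\#\{\text{survivors $\sigma$ in the subcube $\rho$}:\ S\subset V(\sigma),\ U\cap V(\sigma)=\emptyset\}.
\]
The number of feasible patterns in the subcube is $C_\rho(\emptyset,U_0)$. We call $C_\rho(S,U)$ a \emph{short count} if $|S|\le d$ and $|U|\le t$.

\begin{lemma}\label{lem:short}
Suppose that $\ell\le2^h$. Any sequence of $K$ short counts can be computed in time $2^{O(s^{0.99})}+K\poly(\ell)$, and with probability at least $0.99$ all the results are correct.
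\end{lemma}

\begin{proof}
The points of $\mathcal X$ at which the coordinates selected by $\rho$ vanish form an affine space of dimension $h$. Parametrize it by the first coordinates of the pairs in $H$. After multiplication by a positive integer, each coordinate becomes an affine function of the parameters, given by a row in $\ZZ^{h+1}$ whose last entry is the constant term.

Form an integer matrix $\mb y$ with $2h+3t$ rows as follows. The first $2h$ rows are those of the pairs in $H$. Next come the rows of the tests in $(T\setminus H)\cup U$, and the negated rows of the tests in $S$. Any remaining rows equal $(0,\dots,0,1)$. This matrix can be computed in time $\poly(\ell)$.

For $\tau\in\{0,1\}^H$, let $\mb B_\tau$ consist of the $h$ rows selected by $\tau$, and let $\mb B'_\tau$ consist of the first $h$ columns of $\mb B_\tau$. The latter matrix is nonsingular. By Cramer's rule, the value of any row $\mb a\tp$ of $\mb y$ at $\mb p(\rho,\tau)$ has the same sign as
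\[
 P_{\tau,\mb a}(\mb y):=\det\begin{bmatrix}\mb B_\tau\\ \mb a\tp\end{bmatrix}\det\mb B'_\tau .
\]
So $C_\rho(S,U)$ is the number of $\tau$ for which $P_{\tau,\mb a}(\mb y)>0$ at every row position outside $\mb B_\tau$.

Regarded as polynomials in the $k=O(th)$ entries of $\mb y$, the $P_{\tau,\mb a}$ do not depend on $\rho$, $S$ or $U$. There are $2^h(2h+3t)$ of them, each of degree at most $2h+1$. The entries and the values have at most $\Lambda=\poly(\ell)=2^{O(h)}$ bits. After padding with zero polynomials, Lemma~\ref{lem:table} applies with $N=2^{O(h)}$, and $N^{O(k)}=2^{O(th^2)}=2^{O(s^{0.99})}$.
\end{proof}

Let $\mathcal F_\rho$ be the family of all $d$-element sets $S\subset U_0$ with $C_\rho(S,\emptyset)>0$. These are the sets of $d$ tests that some survivor in the subcube fails simultaneously. Call the subcube \emph{sparse} if
\[
 d!\,|\mathcal F_\rho|<t^d .
\]

\begin{lemma}\label{lem:recursion}
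Using $s^{O(d)}$ short counts and $s^{O(d)}$ further operations, one can decide whether a subcube $\rho$ is sparse and, if it is, compute $C_\rho(\emptyset,U_0)$.
\end{lemma}

\begin{proof}
At most $s^d$ short counts determine $\mathcal F_\rho$. Suppose that the subcube is sparse. For disjoint $S$ and $U$, let $F(S,U)$ be the number of sets $S'\in\mathcal F_\rho$ with $S\subset S'\subset S\cup U$. We compute $C_\rho(S,U)$ recursively, starting from $(\emptyset,U_0)$ and maintaining the inequality
\begin{equation}\label{eq:invariant}
 (d-|S|)!\;F(S,U)<t^{\,d-|S|}.
\end{equation}
It holds initially by sparsity.

If $|S|=d$, then~\eqref{eq:invariant} says that $S\notin\mathcal F_\rho$, and so $C_\rho(S,U)=0$. If $|U|\le t$, then $C_\rho(S,U)$ is a short count. Otherwise, choose $j\in U$ to minimize $F(S\cup\{j\},U\setminus\{j\})$, and use the identity
\[
 C_\rho(S,U)=C_\rho(S,U\setminus\{j\})-C_\rho(S\cup\{j\},U\setminus\{j\}).
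\]
The first term inherits~\eqref{eq:invariant}, since $F$ does not increase when $U$ shrinks. For the second term, double counting gives
\[
 \sum_{i\in U}F(S\cup\{i\},U\setminus\{i\})=(d-|S|)\,F(S,U).
\]
Since $|U|>t$, the smallest summand is at most $(d-|S|)F(S,U)/t$. So the second term also inherits~\eqref{eq:invariant}.

Each path of the recursion has at most $s$ steps, and at most $d$ of them enlarge $S$. There are therefore $s^{O(d)}$ calls, each of which scans $\mathcal F_\rho$ at most $s$ times.
\end{proof}

For instance, if no survivor fails two tests, then the number of feasible patterns is simply $C_\rho(\emptyset,\emptyset)-\sum_{j\in U_0}C_\rho(\{j\},\emptyset)$. If instead all failures lie in one set of $t$ tests, then a single short count gives this number. The recursion handles mixtures of these situations. Lemma~\ref{lem:faces} now shows that it applies to almost every subcube.

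\begin{lemma}\label{lem:sparse}
For every generic system, the expected fraction of subcubes that are not sparse is at most $2^{1-d}$.
\end{lemma}

\begin{proof}
Choose $\rho$ uniformly at random, in addition to $T$ and $H$.

\emph{Patterns that fail many tests.} Put $v:=2hs/t=O(s^{0.4})$. Call a pattern $\sigma$ \emph{deep} if $|V(\sigma)|>v+4$. A deep pattern is a survivor with probability at most $(1-v/s)^t\le e^{-2h}$. The expected number of deep survivors is thus at most $2^se^{-2h}$. So the subcube $\rho$ contains one with probability at most $2^he^{-2h}\le2^{-d}$.

\emph{Shattered sets.} Say that $S\subset U_0$ is \emph{shattered} if it is shattered by the sets $V(\sigma)$ of the survivors in the subcube. We claim that, for fixed $T$ and $S$,
\begin{equation}\label{eq:shatter}
 \Pr[S\text{ is shattered}]\le4te^{2d}\gamma^{|S|}.
\end{equation}
Put $r:=|S|$, and condition on the part of $\rho$ outside $T$. Let $\mathcal X'\subset\mathcal X$ be the set on which the $s-t$ coordinates selected outside $T$ vanish, along with the $r$ tests in $S$. If $r>t$, then $\mathcal X'$ is empty. Otherwise, projection onto the $2t$ coordinates of the pairs in $T$ maps $\mathcal X'$ bijectively onto an affine space $\mathcal A$ of dimension $t-r$. No point of $\mathcal A$ has more than $t-r$ zero coordinates, because the system is generic. The coordinates that $\rho$ selects in $T\setminus H$ form a uniformly random partial transversal $G$ of size $t-h$.

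Suppose that $S$ is shattered. Then the values of the tests in $S$, taken at the survivors' points $\mb p(\sigma)$, meet every open orthant of $\R^S$. Their convex hull contains the origin, since no hyperplane can separate it from the origin. So some convex combination of the survivors' points lies in $\mathcal X'$. This combination vanishes on $G$ and is nonnegative on all pairs in $T$, because each survivor's point is. Now~\eqref{eq:shatter} follows from Lemma~\ref{lem:faces}.

\emph{Counting sets of failed tests.} Let $\mathcal F'_\rho$ be the family of $d$-element sets contained in $V(\sigma)$ for some survivor $\sigma$ of the subcube that is not deep. Put $\lambda:=d/(s\gamma)=O(s^{-0.574})$, so that $(1-\lambda)^{v+4}\ge\frac12$. With $T$, $H$ and $\rho$ fixed, form a set $R$ by including each element of $U_0$ independently with probability $\lambda$.

If $S\in\mathcal F'_\rho$ arises from the survivor $\sigma$, then $V(\sigma)\cap R=S$ with probability at least $\lambda^d/2$. So the expected number of distinct sets $V(\sigma)\cap R$, over the survivors of the subcube, is at least $\lambda^d|\mathcal F'_\rho|/2$. By Proposition~\ref{prop:tools}(b), the number of such sets is at most the number of shattered subsets of $R$. Hence
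\[
 \tfrac12\lambda^d\,|\mathcal F'_\rho|\le\sum_{S\text{ shattered}}\lambda^{|S|}.
\]
Taking expectations and using~\eqref{eq:shatter}, we obtain
\[
 \Ex|\mathcal F'_\rho|\le8te^{2d}\lambda^{-d}(1+\lambda\gamma)^{s}\le8t\Bigl(\frac{e^3s\gamma}{d}\Bigr)^{d}.
\]
Since $s\gamma/t=O(s^{-0.028}\sqrt{\ln s})$, Markov's inequality gives
\[
 \Pr\bigl[\,d!\,|\mathcal F'_\rho|\ge t^d\,\bigr]\le8t\Bigl(\frac{e^3s\gamma}{t}\Bigr)^d\le2^{-d}.
\]
Finally, $\mathcal F_\rho=\mathcal F'_\rho$ unless the subcube contains a deep survivor. Adding the two probabilities proves the lemma.
\end{proof}

\begin{proposition}\label{prop:generic}
There is a randomized algorithm that runs in time $2^{s-s^{0.128}}\poly(\ell)$ and, given a generic system that has a feasible pattern, finds one with probability at least $\frac34$.
\end{proposition}

\begin{proof}
If $s$ is below the absolute constant above, or if $\ell>2^h$, enumerate all patterns. In the latter case, $2^s\le2^{s-h}\ell$.

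Otherwise, choose $T$ and $H$, and apply Lemma~\ref{lem:recursion} to every subcube. All short counts are computed by Lemma~\ref{lem:short}, with one shared set of tables. Enumerate the patterns of each subcube that is not sparse. Also enumerate the patterns of the first sparse subcube whose count is positive, if there is one.

With probability at least $0.99$, the random coefficients in Lemma~\ref{lem:table} satisfy~\eqref{eq:key}, and this event does not depend on $T$ or $H$. The procedure is then correct. By Lemma~\ref{lem:sparse}, its expected time is at most
\[
 2^{O(s^{0.99})}+\bigl(2^{s-h}s^{O(d)}+2^{s+1-d}+2^h\bigr)\poly(\ell)\le2^{s-d}\poly(\ell),
\]
because $d\log s=o(h)$. Stop the procedure after eight times this bound. The probability of failure is at most $0.01+\frac18$.
\end{proof}

\subsection{Arbitrary systems}

An arbitrary perturbation can create or destroy solutions of an LCP, so general position cannot simply be assumed. The next lemma deals with this. It includes a bound on the objective, for use in Section~\ref{sec:optim}. Let
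\[
 \mathcal S:=\{\mb p=(\mb u,\mb w):\ \mb A\mb p=\mb q,\ \ \mb0\le\mb u\perp\mb w\ge\mb0\},
\]
and let $\mathcal S_\sigma$ be the polyhedron of points in $\mathcal S$ that obey $\sigma$. A point of $\mathcal S$ is \emph{basic} if the columns of $\mb A$ on its support are linearly independent. The basic points of $\mathcal S_\sigma$ are its vertices, and every nonempty $\mathcal S_\sigma$ has one.

\begin{lemma}\label{lem:threshold}
There is a randomized algorithm that takes rational $\mb A$, $\mb q$, $\mb g$ and $\theta$ as input, and runs within the time~\eqref{eq:time}. It returns either nothing, or a pattern $\sigma$ for which $\mathcal S_\sigma$ contains a point with $\mb g\tp\mb p\le\theta$. If $\mathcal S$ contains a basic point with $\mb g\tp\mb p\le\theta$, then it returns a pattern with probability at least $\frac12$.
\end{lemma}

\begin{proof}
We may assume that $s$ is large. The algorithm produces candidate patterns in two stages, and checks each one by linear programming. So it never returns an incorrect pattern. Let $\mb p^*$ be a basic point with $\mb g\tp\mb p^*\le\theta$, and let $W^*$ be the set of pairs in which both coordinates of $\mb p^*$ vanish. Put $r_0:=\lceil s^{1/8}\rceil$.

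The first stage draws $2^{s-r_0}$ patterns independently and uniformly. The point $\mb p^*$ obeys $2^{|W^*|}$ patterns. So if $|W^*|\ge r_0$, this stage succeeds with probability at least $1-1/e$.

The second stage runs through all sets $W\subset[s]$ with $|W|<r_0$. For each one, it deletes the variables of the pairs in $W$, which leaves $s':=s-|W|$ pairs, and then proceeds as follows. We keep the names $\mb A$, $\mb g$ and $\mb p$ for the shortened objects. It suffices to analyze the case $W=W^*$. Then $\mb p^*$ obeys exactly one pattern $\sigma^*$, and it has $s'$ positive coordinates, whose columns in $\mb A$ are independent.

\emph{Reducing to $s'+1$ equations.} Choose a matrix $\boldsymbol\Pi$ with $s'+1$ rows and independent uniform entries in $[2^{3s}]$. Put $\mb A':=\boldsymbol\Pi\mb A$ and $\mb q':=\boldsymbol\Pi\mb q$. If a matrix $\mb K$ has $j\le s'+1$ independent columns, then the determinant of the first $j$ rows of $\boldsymbol\Pi\mb K$ is a nonzero polynomial of degree $j$ in $\boldsymbol\Pi$. So by Proposition~\ref{prop:tools}(c), both of the following hold, except with probability $(2^s+1)(s+1)2^{-3s}$.
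\begin{enumerate}
\item[(i)] For each pattern, $\boldsymbol\Pi$ is injective on the span of $\mb q$ and the $s'$ unselected columns of $\mb A$. Hence $\mb A'\mb p=\mb q'$ is equivalent to $\mb A\mb p=\mb q$ for every $\mb p$ that obeys a pattern.
\item[(ii)] The first $s'$ rows of $\mb A'$, restricted to the support of $\mb p^*$, form a nonsingular matrix.
\end{enumerate}

\emph{Adding slack variables.} Let $\mb A'_i$ denote row $i$ of $\mb A'$. Consider the following $s'+4$ equations in $\mb p$ and four unpaired variables $v_1,\dots,v_4$:
\begin{equation}\label{eq:slack}
\begin{aligned}
 \mb A'_i\mb p&=q'_i\qquad(i\in[s']),\\
 \mb A'_{s'+1}\mb p+v_1&=q'_{s'+1}+\varepsilon,\\
 -\mb A'_{s'+1}\mb p+v_2&=-q'_{s'+1}+\varepsilon,\\
 \mb g\tp\mb p+v_3&=\theta+\varepsilon,\\
 \textstyle\sum_jp_j+v_1+v_2+v_3+v_4&=\Omega .
\end{aligned}
\end{equation}
To choose $\varepsilon$, consider for each pattern the least $\xi\ge0$ for which some $\mb p\ge\mb0$ obeying that pattern satisfies
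\begin{equation}\label{eq:approx}
 \|\mb A'\mb p-\mb q'\|_\infty\le\xi,\qquad \mb g\tp\mb p\le\theta+\xi .
\end{equation}
This is the optimal value of a linear program, so it is either zero or at least $2^{-\poly(\ell)}$. Take $\varepsilon=2^{-\poly(\ell)}$ with $2\varepsilon$ below this bound. Take $\Omega=2^{\poly(\ell)}$ large enough that every basic point of $\mathcal S$ extends to a solution of~\eqref{eq:slack} with $v_4\ge1$.

The extension of $\mb p^*$ then has $s'+4$ positive coordinates. By~(ii), the corresponding columns of~\eqref{eq:slack} form a nonsingular matrix.

\emph{Perturbing.} To every coefficient and right-hand side of~\eqref{eq:slack}, including the zero coefficients, add an independent uniform element of $\{\eta j2^{-3s}:j\in[2^{3s}]\}$. The augmented matrix has at most $2^{2s+5}$ maximal minors, and each is a nonzero polynomial in these perturbations. So the perturbed system is generic, except with probability $2^{2s+5}(s+4)2^{-3s}$.

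By Cramer's rule, the nonsingular matrix above has an inverse of norm at most $2^{\poly(\ell)}$, and the positive coordinates lie between $2^{-\poly(\ell)}$ and $2^{\poly(\ell)}$. We may therefore choose $\eta=2^{-\poly(\ell)}\le1$ so that $\sigma^*$ remains feasible after the perturbation, and so that $\eta(\Omega+2)\le\varepsilon$.

Conversely, let $\sigma$ be any feasible pattern of the perturbed system. By the last equation, the coordinates of its point sum to at most $\Omega+1$. So this point satisfies each equation of~\eqref{eq:slack} to within $\varepsilon$, and it satisfies~\eqref{eq:approx} with $\xi=2\varepsilon$. By the choice of $\varepsilon$, some nonnegative point obeying $\sigma$ satisfies~\eqref{eq:approx} with $\xi=0$. By~(i), any extension of $\sigma$ to the pairs in $W$ is then a correct answer.

We now run the algorithm of Proposition~\ref{prop:generic} on the perturbed system, abandoning it if it meets a singular matrix or exceeds its time bound. For $W=W^*$, this succeeds with probability at least $\frac34-o(1)\ge\frac12$. The second stage takes time at most
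\[
 (s+1)^{r_0}\,2^{s-s^{0.128}}\poly(\ell).
\]
This is within~\eqref{eq:time}, since $r_0\log s=o(s^{0.128})$.
\end{proof}

\begin{theorem}\label{thm:root}
Suppose that Assumption~\ref{ass:LPCC} holds. There is a randomized algorithm that runs in time $2^{s-s^{1/8}}\poly(\ell)$, and either returns a feasible point of~\eqref{eq:LPCC} or reports that none exists. A returned point is always exactly feasible. If a feasible point exists, then one is returned with high probability.
\end{theorem}

\begin{proof}
Multiply the equations on the left by a matrix whose rows form a basis of the left null space of $\mb E$. This eliminates $\mb x$, and leaves a set of the form $\mathcal S$. If this set is nonempty, then it contains a basic point. Apply Lemma~\ref{lem:threshold} independently $\ell$ times, with $\mb g=\mb0$ and $\theta=0$. Any pattern that is returned yields $\mb p$ by linear programming, and then $\mb x$ by solving linear equations.
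\end{proof}

\begin{corollary}\label{cor:root}
For rational data, each of the following tasks can be performed exactly, with high probability, in time $2^{s-s^{1/8}}\poly(\ell)$.
\begin{enumerate}
\item[(a)] Solve an LCP $\mb0\le\mb w\perp\mb q+\mb M\mb w\ge\mb0$ of order $s$, or determine that it has no solution.
\item[(b)] Find a root of a function $\mb f:\R^n\to\R^m$ in the abs-normal form~\eqref{eq:ANF}, or determine that it has none.
\end{enumerate}
\end{corollary}

\begin{proof}
For~(a), apply Theorem~\ref{thm:root} to the equations $\mb u-\mb M\mb w=\mb q$. For~(b), apply it to~\eqref{eq:ZK} together with $\tilde{\mb b}+\tilde{\mb J}\mb x+\tilde{\mb Y}\mb w=\mb0$, and use Proposition~\ref{prop:ZK}.
\end{proof}

When $m=n$ and $\tilde{\mb J}$ is nonsingular, Zhang and Khan~\cite{ZK} show that $\mb f$ has exactly one root if $\tilde{\mb L}-\tilde{\mb Z}\tilde{\mb J}^{-1}\tilde{\mb Y}$ is a P-matrix. Testing this condition needs only Lemma~\ref{lem:table}, and the saving is larger.

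\begin{theorem}\label{thm:P}
Whether a rational $s\times s$ matrix is a P-matrix can be decided, with high probability, in time $2^{s-\Omega(s^{1/3})}\poly(\ell)$.
\end{theorem}

\begin{proof}
Scale the matrix by a positive number to obtain an integer matrix $\mb M$. Let $H$ consist of the last $h:=\lceil\epsilon s^{1/3}\rceil$ indices, for a small absolute constant $\epsilon>0$. As before, enumeration suffices if $s$ is bounded or $\ell>2^h$.

For each $S\subset[s]\setminus H$, compute $\Delta:=\det\mb M_{SS}$, with $\Delta=1$ for $S=\emptyset$. Reject if $\Delta\le0$. Otherwise, form the integer matrix
\[
 \mb y:=\Delta\,(\mb M_{HH}-\mb M_{HS}\mb M_{SS}^{-1}\mb M_{SH}).
\]
By Schur's formula, for each $S'\subset H$, the principal minor of $\mb M$ on $S\cup S'$ has the same sign as $\det\mb y_{S'S'}$. It remains to decide whether $\mb y$ is a P-matrix.

This is a query in Lemma~\ref{lem:table}, with the principal minors as polynomials, $k=h^2$ and $N=2^{O(h)}$. The total time is $2^{O(h^3)}+2^{s-h}\poly(\ell)$, and the first term is at most $2^{s/2}$ when $\epsilon$ is small. A majority vote over $O(\ell)$ independent runs is correct with high probability.
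\end{proof}

\section{A new optimization algorithm}\label{sec:optim}

Lemma~\ref{lem:threshold} also yields global minimizers, and decides whether they exist.

\begin{theorem}\label{thm:opt}
Suppose that Assumption~\ref{ass:LPCC} holds. There is a randomized algorithm that runs in time $2^{s-s^{1/8}}\poly(\ell)$ and, with high probability, correctly reports that~\eqref{eq:LPCC} is infeasible, correctly reports that it is unbounded, or returns an exact global minimizer.
\end{theorem}

\begin{proof}
Decide feasibility by Theorem~\ref{thm:root}, and suppose that the problem is feasible. If $\mb a$ is not in the row space of $\mb E$, then moving $\mb x$ within the kernel of $\mb E$ shows that the problem is unbounded. Otherwise, $\mb a=\mb E\tp\mb y$ for some $\mb y$, and on the feasible set the objective equals $\mb y\tp\mb q+(\mb g-\mb A\tp\mb y)\tp\mb p$. After eliminating $\mb x$ and renaming the data, we must minimize $\mb g\tp\mb p$ on $\mathcal S$.

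Choose an integer $\Omega=2^{\poly(\ell)}$ so that the objective value at each basic point has absolute value less than $\Omega$ and denominator at most $\Omega$. If the problem is bounded, then its minimum is attained at a basic point, and so exceeds $-\Omega$. If it is unbounded, then the objective is unbounded below on some polyhedron $\mathcal S_\sigma$. This polyhedron also contains a basic point, so by convexity it contains a point with value $-\Omega$. Thus the problem is unbounded exactly when it remains feasible after adding the equation $\mb g\tp\mb p=-\Omega$. Theorem~\ref{thm:root} decides this.

In the bounded case, let $\theta^*$ be the optimal value. Lemma~\ref{lem:threshold} returns nothing when $\theta<\theta^*$, and returns a pattern with probability at least $\frac12$ when $\theta\ge\theta^*$. Bisection on $[-\Omega,\Omega]$ therefore yields, in $\poly(\ell)$ steps, a pattern $\sigma$ for which the minimum on $\mathcal S_\sigma$ is less than $\theta^*+\Omega^{-2}$. This minimum is attained at a basic point, and distinct values at basic points differ by at least $\Omega^{-2}$. So the minimum equals $\theta^*$, and linear programming on $\mathcal S_\sigma$ gives a global minimizer.

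Repeating each randomized call $\poly(\ell)$ times reduces the total error probability below $2^{-\ell}$.
\end{proof}

\begin{corollary}\label{cor:min}
Let $f:\R^n\to\R$ be given by a rational abs-normal form with $s$ switching variables. In time $2^{s-s^{1/8}}\poly(\ell)$, and with high probability, one can decide whether $f$ has a global minimizer and compute one exactly if it does.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:ZK}, it suffices to minimize $\tilde b+\tilde{\mb J}\mb x+\tilde{\mb Y}\mb w$ subject to~\eqref{eq:ZK}. Theorem~\ref{thm:opt} applies to this problem.
\end{proof}

The classical reformulation of quadratic programs as LPCCs~\cite{GT} gives a further consequence.

\begin{corollary}
Consider a rational quadratic program, not necessarily convex, with $s$ linear inequality constraints and any number of linear equations. If it is feasible and bounded below, then an exact global minimizer can be found with high probability in time $2^{s-s^{1/8}}\poly(\ell)$. The same bound holds for deciding whether a rational symmetric $s\times s$ matrix is copositive.
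\end{corollary}

\begin{proof}
Write the program as $\min\{\frac12\mb x\tp\mb Q\mb x+\mb a\tp\mb x:\mb C\mb x\ge\mb d,\ \mb E\mb x=\mb e\}$, with $\mb Q$ symmetric. By the Frank--Wolfe theorem~\cite{CPS}, the minimum is attained. Every minimizer satisfies the Karush--Kuhn--Tucker conditions
\[
 \mb Q\mb x+\mb a=\mb C\tp\mb w+\mb E\tp\mb y,\qquad \mb E\mb x=\mb e,\qquad \mb u=\mb C\mb x-\mb d,\qquad \mb0\le\mb u\perp\mb w\ge\mb0 .
\]
At any solution of these conditions, the objective equals $\frac12(\mb a\tp\mb x+\mb d\tp\mb w+\mb e\tp\mb y)$. This is linear, so Theorem~\ref{thm:opt} applies. Finally, a matrix is copositive exactly when its quadratic form has a nonnegative minimum on the standard simplex, which is described by $s$ inequalities and one equation.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For rational data, the complementarity formulations of~\cite{ZK} can be solved by a randomized method that is superpolynomially faster than enumeration, and so can every LCP. The method needs no assumption on the matrices, on degeneracy, or on how deeply the absolute values are nested.

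These are results about worst-case complexity, and we have not implemented the algorithms. The saving appears only for extremely large $s$. The tables need $2^{O(s^{0.99})}$ memory for Theorems~\ref{thm:root} and~\ref{thm:opt}, and up to $2^{s/2}$ for Theorem~\ref{thm:P}. The method uses modular arithmetic, so it gives no bound on the number of real arithmetic operations. Any further linear inequality must be written as an extra complementary pair, and then counts toward $s$.

We have not optimized the exponent $\frac18$. We do not know whether randomness can be removed, or whether the general LCP can be solved in time $(2-\epsilon)^s\poly(\ell)$ for some constant $\epsilon>0$.

\end{document}
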